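# Graded Weight Decay Provably Solves Structured Semidefinite Programs at Logarithmic Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Burer–Monteiro method solves a semidefinite program by local search over a factor $U\in\mathbb R^{n\times k}$. Its polynomial-time guarantees for general programs need a random perturbation and a rank of order $\sqrt m$, where $m$ is the number of constraints. Structured programs have solutions of much smaller rank, but the known landscape results for them concern exact stationary points and give no running time.

We close this gap with a deterministic regularizer: weight decay whose coefficient increases from one group of columns to the next. For every instance of treewidth $t$, rank $k=O(t\log(2n/t))$ makes all approximate second-order stationary points approximately optimal. Local search then succeeds from any initialization in time polynomial in $n$ and $1/\varepsilon$. We also show that this rank is optimal, up to an absolute constant, among small concave penalties on the squared column norms, including the group Lasso.

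The regularizer uses neither a tree decomposition nor a choice of basis, and the guarantee tolerates approximate structure. It therefore also covers Max-Cut programs of bounded rank-width at rank $O(\log n)$, and Toeplitz and Hankel programs at polylogarithmic rank.

## 1 Introduction

Semidefinite programs (SDPs) appear throughout machine learning, in clustering, synchronization, inference in graphical models and the training of networks with quadratic activations. At scale, the matrix variable $X$ is often too large to store. The method of Burer and Monteiro [6, 7] writes $X=UU^T$ for a thin matrix $U\in\mathbb R^{n\times k}$ and runs local search on $U$. In practice a very small $k$ is usually enough.

The general theory asks for much more. An SDP with $m$ constraints has a solution of rank about $\sqrt{2m}$ [2, 19]. Above this rank, second-order stationary points are optimal for generic costs under a regularity condition [5]. That rank cannot be substantially lowered [23], and genericity cannot be dropped: even Max-Cut can have spurious local minima at $k=n/2$ [18]. Quantitative guarantees come from smoothed analysis and also need $k\gtrsim\sqrt m$ [3, 20, 8]. Other guarantees let the rank grow like $1/\varepsilon$ [17], or assume a statistical model [10].

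Structure should allow a smaller rank. If the data are supported on a graph of treewidth $t$, a solution of rank $t+1$ exists [14]; see [22] for sparse plus low-rank data. Two landscape results point the same way.

- Wu [24] obtains dimension-free ranks in terms of the rank-width of the cost matrix, for exact second-order stationary points that are *non-flat*.
- Legat, Yuan and Parrilo [15] show that rank 2 suffices for univariate sums of squares, a least-squares problem with Hankel data, again at exact stationary points.

An algorithm reaches only approximate stationary points, and it has no control over whether they are flat. This leaves the following questions.

> *Can local search solve every structured SDP in polynomial time at a rank governed by the structure? How large does that rank have to be?*

**Contributions.** We measure structure by a single *width* parameter $w$, which is at most the treewidth plus one and at most the rank-width. Our main result (Theorem 2) is that a graded form of weight decay removes all spurious approximate second-order stationary points at rank $O(w\log(2n/w))$. The tolerances are polynomial, and no genericity, non-flatness or random perturbation is needed. The result yields a deterministic polynomial-time algorithm that does not need to know $w$ (Theorem 5).

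Our second result (Theorem 1) shows that the logarithm is necessary. Below rank about $\frac t2\log_2(n/t)$, there is an instance of treewidth $t$ on which every small concave column penalty leaves a spurious second-order stationary point. For weight decay with arbitrary coefficients, that point is a local minimum. The worst-case rank threshold for this family of regularizers is therefore $\Theta(t\log(2n/t))$.

Finally, the main theorem applies to problems that are only close to structured ones. We use this to prove polynomial time at rank $O(\log^2 n\,\log(n/\varepsilon))$ for all smooth convex problems with Toeplitz or Hankel data and fixed trace (Theorem 4).

When a tree decomposition is given, sparse SDPs can already be solved efficiently by chordal conversion [25]. Our subject is the Burer–Monteiro method itself, which uses no such information.

## 2 Setup and Algorithmic Framework

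Let $E_1,\dots,E_p$ be nonzero diagonal $0/1$ matrices summing to $I_n$. Let $c_1,\dots,c_p>0$ sum to one, and put $q=1/\min_a c_a$. We study

$$f_\star=\min_{X\in\mathcal X}f(X),\qquad \mathcal X=\{X\succeq0:\ \langle E_a,X\rangle=c_a\text{ for all }a\}.\tag{1}$$

The case $p=1$ is a trace constraint, with $q=1$. The case $p=n$, $c_a=1/n$ is the rescaled Max-Cut feasible set, with $q=n$. Further linear constraints are treated in Section 6.

The function $f$ is convex and $C^3$ on symmetric matrices. We scale it so that, on $\mathcal X$, $\|\nabla f\|_{\rm op}\le1$ and the multilinear forms $\nabla^2f$ and $\nabla^3f$ have norm at most $1$ with respect to $\|\cdot\|_F$. The factor ranges over $\mathcal M=\{U\in\mathbb R^{n\times k}:UU^T\in\mathcal X\}$. This is a product of spheres on which $\|U\|_F=1$.

**Width.** For $T\subseteq[n]$, let $\mathbb R^T$ be the space of vectors supported on $T$, and let $P_T$ be the projection onto it. We write $\mathbb R^T\ominus Z$ for the orthogonal complement of $Z$ in $\mathbb R^T$. A *hierarchy* is a rooted binary tree of nonempty sets, with root $[n]$, in which the two children of a set partition it. It is *complete* if its leaves are singletons.

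**Definition 1.** A set $T$ is a *$(w,\zeta)$-cut* if there are subspaces $Z\subseteq\mathbb R^T$ and $Z'\subseteq\mathbb R^{T^c}$ with $\dim Z+\dim Z'\le w$ such that

$$|\langle\nabla f(X),\Delta\rangle|\le\zeta\|\Delta\|_F,\qquad\nabla^2f(X)[\Delta,\Delta]\le\zeta\|\Delta\|_F^2\tag{2}$$

for all $X\in\mathcal X$ and all $\Delta$ in

$$\mathcal N_T={\rm span}\{uv^T+vu^T:\ u\in\mathbb R^T\ominus Z,\ v\in\mathbb R^{T^c}\ominus Z'\}.$$

The problem has *$\zeta$-width at most $w$* if, after some orthogonal change of basis fixing every $E_a$, there is a complete hierarchy of $(w,\zeta)$-cuts.

In words, the objective sees the block $X_{T,T^c}$ only through $w$ directions, up to an error $\zeta$.

**Regularization.** A *concave column penalty* is a function $\mathcal R(U)=\sum_j\phi_j(\|Ue_j\|^2)$, where each $\phi_j:[0,1]\to[0,1]$ is concave and is $C^2$ on $(0,1)$. Examples are the group Lasso, $\phi_j(s)=\sqrt s$, and weight decay with arbitrary coefficients in $[0,1]$. We minimize

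$$F(U)=f(UU^T)+\lambda\mathcal R(U)\quad\text{over }\mathcal M.$$

Our positive results use the following member of this family. For an integer $w\ge1$, set

$$h=1+3\Big\lceil\log_{3/2}\max\Big\{1,\frac n{4w}\Big\}\Big\rceil,\qquad k=(6w+1)h.\tag{3}$$

Split the columns into groups $G_1,\dots,G_h$ of size $6w+1$. The *graded weight decay* is

$$\mathcal R(U)=\sum_{\ell=1}^h\frac\ell h\sum_{j\in G_\ell}\|Ue_j\|^2.\tag{4}$$

Unequal weight decay was used by Bao et al. [1] to break the rotational symmetry of linear autoencoders. The idea of perturbing the objective to force rank deficiency goes back to [7], which uses a determinant.

**Stationarity.** Gradients and Hessians of $F$ are Riemannian, for the metric induced by the Frobenius inner product.

**Definition 2.** A point $U\in\mathcal M$ is a *$(\tau,\gamma)$-second-order stationary point* (SOSP) if $\|{\rm grad}\,F(U)\|_F\le\tau$ and ${\rm Hess}\,F(U)[V,V]\ge-\gamma\|V\|_F^2$ for every tangent $V$.

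Let $X=UU^T$ and $D={\rm diag}\big(\lambda\phi_j'(\|Ue_j\|^2)\big)_j$. Define the multipliers and the slack matrix by

$$\eta_a=\frac{\langle E_aU,\ \nabla f(X)U+UD\rangle}{c_a},\qquad S(U)=\nabla f(X)-\sum_a\eta_aE_a.$$

With $\dot X=UV^T+VU^T$, differentiating the Lagrangian gives

$$\begin{aligned}{\rm grad}\,F&=2(SU+UD),\\ {\rm Hess}\,F[V,V]&=\nabla^2f(X)[\dot X,\dot X]+2\langle S,VV^T\rangle+2\,{\rm Tr}(VDV^T)+4\lambda\sum_j\phi_j''\,\langle Ue_j,Ve_j\rangle^2.\end{aligned}\tag{5}$$

For the penalty (4), the last term vanishes and $D$ is a constant matrix with $0\preceq D\preceq\lambda I$.

## 3 Column penalties leave spurious points below rank $t\log(n/t)$

Say that an instance of (1) has *treewidth at most $t$* if $f$ depends only on the diagonal of $X$ and on the entries indexed by the edges of a graph of treewidth at most $t$. Since a solution of rank $t+1$ exists, one might hope that rank $O(t)$ is enough for local search. It is not, either without regularization or with any small concave column penalty.

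**Theorem 1.** *Let $2\le t\le n-2$ and $b=\lfloor t/2\rfloor$. Call $U$ spurious if $f(UU^T)-f_\star\ge1/(16n^2)$. The instances below have quadratic $f$ and $q\le2n^2$.*

1. *For every $2\le k\le n-2$, some instance of treewidth $1$ has a spurious local minimum when $\lambda=0$.*
2. *For every $2\le k\le b\,\lfloor1+\log_2\frac{n-2}b\rfloor$, some instance of treewidth at most $t$ has the following property. For every concave column penalty and every $0\le\lambda\le1/(16n^4)$, the function $F$ has a spurious $(0,0)$-SOSP. If the $\phi_j$ are affine, this point is a local minimum.*

The gap does not shrink with $\lambda$, so weakening the regularizer does not help. Part 1 is a variant of an example in [3] and is included for comparison.

**Proof sketch of Theorem 1.** Let $f$ penalize the inner products of adjacent rows of $U$. A proper coloring of the graph then gives a zero-loss configuration, in which a vertex of color $j$ points along $e_j$.

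A column penalty pushes rows toward the cheap colors. Suppose, however, that every vertex has its own heavier neighbor of each cheaper color. Then any move toward a cheaper color displaces that neighbor, and the penalty does not decrease.

Such colorings are produced by the first-fit algorithm, which can use $\Omega(t\log(n/t))$ colors on graphs of treewidth $t$ (compare [12]). The resulting $U$ occupies all of its columns. One more row, which ought to become nonzero and orthogonal to all the others, is then stuck at zero. Appendix A gives the proof.

## 4 Graded weight decay gives a benign landscape

We now show that the rank in Theorem 1 is also sufficient, up to a constant.

**Theorem 2.** *Let $w\ge1$ and $0<\lambda\le1$, and use the rank (3) and the penalty (4). Set*

$$\gamma=\frac{\lambda}{2h^2},\qquad\tau=\frac{\lambda^{3/2}}{14\,h^2q^{3/4}}.\tag{6}$$

*Suppose the problem has $\zeta$-width at most $w$ for some $\zeta\le\tau/(7\sqrt n)$. Then every $(\tau,\gamma)$-SOSP $U$ satisfies*

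$$S(U)\succeq-2\lambda I\qquad\text{and}\qquad f(UU^T)-f_\star\le2\lambda.$$

Under a trace constraint, $\tau$ and $\gamma$ depend on $n$ only through logarithms. The next proposition lists structures to which the theorem applies with $\zeta=0$.

**Proposition 3.**

1. *Suppose $f$ depends only on the diagonal of $X$, its entries on a graph of treewidth $t$, and $B^TXB$ for a fixed $B\in\mathbb R^{n\times r}$. Then the $0$-width is at most $t+1+r$.*
2. *Suppose $f(X)=\langle C,X\rangle$ and $C$ has rank-width $r$ over $\mathbb R$. That is, ${\rm rank}(C_{T,T^c})\le r$ for all sets $T$ in some complete hierarchy. Then the $0$-width is at most $r$.*

Taking $r=0$ in part 1 and comparing with Theorem 1 gives the threshold $\Theta(t\log(2n/t))$ for $2\le t\le n/2$.

**Proof sketch of Theorem 2.** Consider an exact SOSP and $\zeta=0$. A rank-deficient SOSP is optimal up to the size of the penalty [7, 13], so we look for a unit vector $x$ with $Ux=0$. We first rebalance the hierarchy to have at most $h$ levels, and assign one group of columns to each level.

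Suppose the rows in a set $T$ vanish on a direction $x$ from group $\ell$. Let $y$ be a direction from group $\ell+1$, and suppose $Ux$ and $Uy$ are orthogonal to the few directions that $f$ sees across the cut. Rotating only the rows in $T$, in the plane of $x$ and $y$, leaves $f$ unchanged. It also moves their mass from $y$ to the cheaper direction $x$. Second-order stationarity therefore forces these rows to vanish on $y$ too.

A group is large enough for one choice of $y$ to serve both children of a set. A null direction thus propagates up the hierarchy, using one group per level, until it reaches the root. At approximate SOSPs the errors add across levels instead of multiplying, which keeps the tolerances polynomial. Appendix B gives the proof.

Two ingredients come from earlier work. Rajaraman et al. [21] test the Hessian of a column-regularized factorization along $UW$, with $W$ skew-symmetric, so that only the regularizer contributes curvature. We apply that test to a subset of the rows. Rotating one side of a separator is the usual way to prove that low-rank solutions exist [14], and low-rank cuts are described through a few vectors in [24].

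## 5 Approximate structure: Toeplitz and Hankel data

Toeplitz and Hankel matrices are dense, and their off-diagonal blocks usually have full rank. After a trigonometric transform, however, these blocks have small numerical rank [11, 16]. The objective $F$ is unaffected by a change of basis, and Theorem 2 tolerates small errors, so this is enough.

**Theorem 4.** *Let $n\ge2$ and $p=1$. Suppose $f$ depends on $X$ only through its inner products with symmetric Toeplitz and Hankel matrices. Then for every $0<\zeta\le1$ the $\zeta$-width is $O(\log n\,\log(n/\zeta))$. Consequently, Theorem 2 applies at rank*

$$k=O\big(\log^2n\,\log(n/\lambda)\big).$$

The proof is in Appendix C. The transform appears only in the analysis.

For example, consider a one-dimensional convolutional network with filters $Ue_1,\dots,Ue_k$, zero padding, quadratic activations and sum pooling. Its output on a signal $\xi$ is

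$$\sum_j\|Ue_j*\xi\|^2=\langle A_\xi,UU^T\rangle,$$

where $A_\xi$ is the Toeplitz autocorrelation matrix of $\xi$. Take any data set and any convex loss normalized as in Section 2. With polylogarithmically many channels, every approximate SOSP is within $2\lambda$ of the best network with $\|U\|_F=1$ and any number of channels.

## 6 Implementing the method: step sizes and iteration count

The condition $S(U)\succeq-\varepsilon I$ can be checked, and it certifies $\varepsilon$-optimality (Lemma 10). The width can therefore be found by doubling.

> **Algorithm 1: Burer–Monteiro with graded weight decay**
>
> **Input:** an accuracy $\varepsilon\in(0,1]$. Set $\lambda=\varepsilon/2$.
>
> For $w=1,2,4,\dots$:
> 1. Set $k,\mathcal R,\tau,\gamma$ by (3), (4) and (6). Pick any $U\in\mathcal M$.
> 2. Repeat the following until neither case applies.
>    - If $\|{\rm grad}\,F\|_F>\tau$, take a geodesic step of length $\tau/(12\sqrt q)$ against the gradient.
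>    - Otherwise, if the Hessian has an eigenvalue below $-\gamma$, pick a unit tangent $V$ with ${\rm Hess}\,F[V,V]\le-\gamma/2$ and $\langle{\rm grad}\,F,V\rangle\le0$. Take a geodesic step of length $\gamma/(48q)$ along $V$.
> 3. If $S(U)\succeq-\varepsilon I$, return $U$.

**Theorem 5.** *Let $\zeta=\tau/(7\sqrt n)$, with $\tau$ evaluated at $w=1$ and $\lambda=\varepsilon/2$. Suppose the $\zeta$-width is at most $w_\star\in[n]$. Then Algorithm 1 stops after $O(q^2\varepsilon^{-3}\log^7(2n))$ steps, never uses more than $O(w_\star\log(2n/w_\star))$ columns, and returns $U$ with $f(UU^T)-f_\star\le\varepsilon$.*

Each step needs a gradient and at most one eigenvector computation, and we count real arithmetic operations. Any other method that finds approximate SOSPs, such as Riemannian trust regions [4], can replace step 2.

**Corollary 6.** *Consider a feasible SDP*

$${\rm opt}=\min\{\langle C,X\rangle:\ \mathcal A(X)=z,\ {\rm Tr}\,X=1,\ X\succeq0\},$$

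*scaled so that $\|C\|_{\rm op}\le1$ and $\|\mathcal A(\Delta)\|\le\|\Delta\|_F$. For $0<\varepsilon\le1$, Algorithm 1 applied to a quadratic penalty finds, in time polynomial in the input size and $1/\varepsilon$, a factor $U$ with*

$$\langle C,UU^T\rangle\le{\rm opt}+\varepsilon,\qquad\|\mathcal A(UU^T)-z\|\le\varepsilon.$$

*The rank is $O(t\log(2n/t))$ if the data are supported on the diagonal and a graph of treewidth $t\ge1$. It is $O(\log^2n\,\log(n/\varepsilon))$ if the data are Toeplitz or Hankel.*

The corollary needs neither a constraint qualification nor a feasible starting point. Both results are proved in Appendix D.

## 7 Conclusion

Graded weight decay makes the Burer–Monteiro method a worst-case polynomial-time algorithm for structured SDPs, at a rank that exceeds their width by a logarithmic factor. For treewidth, this factor cannot be avoided by any small concave column penalty.

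Two questions remain. Our running time is polynomial in $1/\varepsilon$, and we do not know whether $\log(1/\varepsilon)$ is possible at the same rank. Our lower bound does not cover penalties that couple the columns or use a given decomposition.

# Supplementary material

## A Spurious points from first-fit colorings: Proof of Theorem 1

### A.1 The instance

For part 2, let $L=\lceil k/b\rceil$. Take the rooted tree whose root has order $L$, and in which each node of order $\ell$ has one child of each order $1,\dots,\ell-1$. This tree has $2^{L-1}$ nodes.

Replace each node of order $\ell$ by a clique on $b$ vertices with colors $(\ell-1)b+1,\dots,\ell b$. Join the cliques of adjacent nodes completely, and delete the vertices of color greater than $k$. The resulting graph $H$ is properly colored, uses all $k$ colors, and has at most $b2^{L-1}\le n-2$ vertices. It also satisfies:

$(\ast)$ For $i<j$, there is an injection $\pi_{ij}$ sending each vertex of color $j$ to a neighbor of color $i$.

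Indeed, take the vertex of color $i$ in the same clique if there is one. Otherwise take the one in the child of order $\lceil i/b\rceil$.

Choose two indices $o,o'$ outside $H$, and join $o$ to every vertex of $H$. The bags formed by $o$, a clique and its parent clique show that the treewidth is at most $2b\le t$.

Each vertex of $H$ forms its own block in (1). A vertex of color $j$ has mass $r_j^2=\kappa(k+1-j)$, where $\kappa$ is chosen so that these masses sum to $1/2$. Thus $1/(2n^2)\le\kappa\le1/2$. All remaining indices form one block of mass $1/2$. Define

$$f(X)=\frac12\sum_{uv\in E(H)}X_{uv}^2+\frac12\sum_{v\in H}X_{ov}^2-\frac\kappa4X_{oo}.$$

This function satisfies the normalization of Section 2. A diagonal $X$ with $X_{oo}=1/2$ gives $f_\star=-\kappa/8$.

Let $U$ have row $r_je_j^T$ at each vertex of color $j$, row $e_1^T/\sqrt2$ at $o'$, and zero rows elsewhere. Then $f(UU^T)=0$, so $U$ is spurious.

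### A.2 Ordering the columns

By $(\ast)$, the column masses $m_j=\|Ue_j\|^2$ satisfy $1-\kappa\ge m_1>\dots>m_k\ge\kappa$. Permute the columns of $U$ so as to minimize $\mathcal R$, and relabel the $\phi_j$ so that this permutation is the identity.

For $i<j$, consider the concave function $\psi(s)=\phi_i(m_i-s)+\phi_j(m_j+s)$. Minimality gives $\psi(m_i-m_j)\ge\psi(0)$, and hence $\psi'(0)\ge0$. So the numbers $d_j=\lambda\phi_j'(m_j)$ are nondecreasing in $j$.

A concave function from $[0,1]$ to $[0,1]$ has $|\phi'|\le1/\kappa$ on $[\kappa,1-\kappa]$. Since $\lambda\le\kappa^2/4$, we get

$$0\le d_j-d_i\le\kappa/2\qquad(i<j).\tag{7}$$

### A.3 Second-order stationarity

At $U$ we have $\nabla f=-\frac\kappa4e_oe_o^T$, so $\nabla f\cdot U=0$. The multiplier is $d_j$ at a vertex of color $j$, and $d_1$ on the large block. By (5), the gradient vanishes.

A tangent $V$ has $V_{vj}=0$ when $v$ has color $j$, and $V_{o'1}=0$. Hence $\langle Ue_j,Ve_j\rangle=0$ for all $j$. Write $\chi(v)$ for the color of $v$. Dropping the nonnegative terms $2(d_j-d_1)V_{vj}^2$ of the large block from (5) gives

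$${\rm Hess}\,F[V,V]\ge\Big(\sum_{v\in H}\dot X_{ov}^2-\frac\kappa2\sum_jV_{oj}^2\Big)+\sum_{uv\in E(H)}\dot X_{uv}^2+2\sum_{v\in H}\sum_i(d_i-d_{\chi(v)})V_{vi}^2.$$

The bracket is nonnegative, because $\dot X_{ov}=r_{\chi(v)}V_{o,\chi(v)}$, every color occurs, and $r_j^2\ge\kappa$.

The remaining terms can be negative only when $i<j=\chi(v)$. For such a pair $(v,i)$, put $u=\pi_{ij}(v)$, $\alpha=V_{vi}$ and $\beta=V_{uj}$. Then $\dot X_{uv}=r_i\alpha+r_j\beta$, and

$$(r_i\alpha+r_j\beta)^2=(r_j\alpha+r_i\beta)^2+(r_i^2-r_j^2)(\alpha^2-\beta^2).\tag{8}$$

Since $r_i^2-r_j^2\ge\kappa$, equations (7) and (8) give

$$\dot X_{uv}^2-2(d_j-d_i)(\alpha^2-\beta^2)\ge0.$$

By $(\ast)$, distinct pairs $(v,i)$ use distinct edges and distinct entries $V_{uj}$. Summing over the pairs shows that the Hessian is positive semidefinite.

### A.4 Local minimality

Suppose the $\phi_j$ are affine. Their slopes lie in $[-1,1]$, so $d_k-d_1\le2\lambda\le\kappa/4$. Let $\tilde U\in\mathcal M$ be close to $U$, with rows $\tilde u_v$, and put $\Sigma=\sum_{uv\in E(H)}\langle\tilde u_u,\tilde u_v\rangle^2$. Near $U$ we have $\sum_{v\in H}\tilde u_v\tilde u_v^T\succeq\frac\kappa2I$, and therefore

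$$f(\tilde U\tilde U^T)\ge\Sigma/2.\tag{9}$$

The total mass is fixed, so summation by parts gives

$$\lambda\mathcal R(\tilde U)-\lambda\mathcal R(U)=\sum_{s=1}^{k-1}(d_{s+1}-d_s)\,\delta_s,\qquad\delta_s=\sum_{j>s}\big(\|\tilde Ue_j\|^2-m_j\big).$$

Fix $s$ and split each row after coordinate $s$. Write $\tilde u_u=(g_u,\beta_u)$ if $\chi(u)\le s$, and $\tilde u_v=(\alpha_v,g_v)$ if $\chi(v)>s$. The row norms in $H$ are fixed, so $\delta_s\ge\sum_u\|\beta_u\|^2-\sum_v\|\alpha_v\|^2$. Consequently,

$$\delta_s+\frac2\kappa\Sigma\ \ge\ \sum_u\|\beta_u\|^2-\sum_v\|\alpha_v\|^2+\frac2\kappa\sum_{\substack{uv\in E(H)\\ \chi(u)\le s<\chi(v)}}\big(\langle g_u,\alpha_v\rangle+\langle g_v,\beta_u\rangle\big)^2.$$

The right side is a quadratic form in $(\alpha,\beta)$ whose coefficients depend continuously on $g$. It is positive definite when $g$ takes its value at $U$. To see this, match each coordinate of $\alpha$ to a distinct coordinate of $\beta$ using $(\ast)$. By (8), a matched pair contributes at least

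$$\frac{(r_j\alpha+r_i\beta)^2}{r_i^2-r_j^2}+\frac{(r_i\alpha+r_j\beta)^2}\kappa,$$

which is positive definite because $r_i\ne r_j$. Unmatched coordinates of $\beta$ contribute their squares.

By continuity, $\delta_s\ge-2\Sigma/\kappa$ near $U$ for every $s$. The term $\lambda\mathcal R$ therefore drops by at most $\Sigma/2$, and (9) shows that $U$ is a local minimum. This proves part 2.

For part 1, let $H$ consist of $k$ isolated vertices with distinct colors, and use the same construction. The sparsity graph is a star together with isolated vertices, and (9) gives $f\ge0$ near $U$. ∎

## B Landscape of the regularized problem: Proof of Theorem 2

Lemma 7 balances the hierarchy. Lemma 8 is the rotation test for one cut. Lemma 9 combines these tests to produce a small singular value, and Lemma 10 turns that into a bound on the objective. Throughout, $\mathcal R$ is the penalty (4).

An orthogonal map fixing every $E_a$ acts isometrically on $\mathcal M$ and preserves $\mathcal R$. We may therefore work in the basis of Definition 1.

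### B.1 Balancing the hierarchy

Trading a factor of two in width for logarithmic height is a standard device; see [9].

**Lemma 7.** *Suppose there is a complete hierarchy $\mathcal H$ of $(w,\zeta)$-cuts. Then there is a hierarchy of $(2w,2\zeta)$-cuts with at most $h$ levels whose leaves have size at most $4w$.*

*Proof.* Call a set a *piece* if it belongs to $\mathcal H$ or equals $A\setminus A'$ for some $A'\subsetneq A$ in $\mathcal H$.

We first check that a piece $T=A\setminus A'$ is a $(2w,2\zeta)$-cut. Let $(Z_1,Z_1')$ and $(Z_2,Z_2')$ be the subspaces for $A$ and $A'$. Set

$$Z=P_TZ_1+P_TZ_2',\qquad Z'=Z_1'\oplus Z_2.$$

Their dimensions sum to at most $2w$. Since $T^c$ is the disjoint union of $A^c$ and $A'$, every $\Delta\in\mathcal N_T$ splits as $\Delta_1+\Delta_2$, where $\Delta_1\in\mathcal N_A$ and $\Delta_2\in\mathcal N_{A'}$ have disjoint supports. The triangle inequality and $\nabla^2f\succeq0$ then give (2) with $2\zeta$.

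Next we show that a piece of size $N\ge2$ can be divided, in at most three rounds of binary splits, into pieces of size at most $2N/3$.

If the piece is some $A\in\mathcal H$, descend from $A$ to the larger child until reaching a set $A'$ with $|A'|\le2N/3$. Then $|A'|>N/3$, and we split $A$ into $A'$ and $A\setminus A'$.

Otherwise the piece is $A_0\setminus A_s$ for a parent-to-child chain $A_0\supset\dots\supset A_s$ in $\mathcal H$. Let $j$ be the largest index with $|A_0\setminus A_j|\le N/2$. Split the piece into $A_0\setminus A_j$ and $A_j\setminus A_s$. Split the latter into $A_j\setminus A_{j+1}$ and $A_{j+1}\setminus A_s$. Skip any split with an empty part. The first and last of the three resulting sets have size at most $N/2$. The middle one belongs to $\mathcal H$, and unless it is a singleton we split it as in the previous case.

Start from $[n]$, repeat this procedure, and stop at pieces of size at most $4w$. By (3), the result has at most $h$ levels. ∎

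### B.2 Rotating one side of a cut

**Lemma 8.** *Let $U$ be a $(\tau,\gamma)$-SOSP, and let $T$ be a $(2w,2\zeta)$-cut with subspaces $Z,Z'$. Let $x\in\mathbb R^{G_\ell}$ and $y\in\mathbb R^{G_{\ell+1}}$ be unit vectors with $Ux,Uy\perp Z\oplus Z'$. Put $\alpha=\|P_TUx\|^2$ and $\beta=\|P_TUy\|^2$. Then*

$$\frac{2\lambda}h(\beta-\alpha)\le\gamma(\alpha+\beta)+\big(\|P_T\,{\rm grad}\,F(U)\|_F+7\zeta\big)\sqrt{\alpha+\beta}.$$

*Proof.* Let $W=xy^T-yx^T$ and consider the curve

$$U_\theta=P_TUe^{\theta W}+P_{T^c}U.$$

It preserves all row norms, so it stays in $\mathcal M$. At $\theta=0$, its derivatives $\dot U=P_TUW$ and $\ddot U=P_TUW^2$ both have squared norm $\alpha+\beta\le1$. All derivatives below are taken at $\theta=0$. Stationarity gives

$$\frac{d^2}{d\theta^2}F(U_\theta)={\rm Hess}\,F[\dot U,\dot U]+\langle{\rm grad}\,F,\ddot U\rangle\ge-\gamma(\alpha+\beta)-\|P_T\,{\rm grad}\,F\|_F\sqrt{\alpha+\beta}.\tag{10}$$

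The vectors $x$ and $y$ are eigenvectors of $D$ with eigenvalues $\lambda\ell/h$ and $\lambda(\ell+1)/h$. Hence

$$\lambda\mathcal R(U_\theta)={\rm const}+\frac\lambda h\|P_TU(y\cos\theta+x\sin\theta)\|^2,\qquad\frac{d^2}{d\theta^2}\lambda\mathcal R(U_\theta)=\frac{2\lambda}h(\alpha-\beta).\tag{11}$$

For the loss, let $X_\theta=U_\theta U_\theta^T$. Then $X_\theta-X_0=Y_\theta+Y_\theta^T$, where

$$Y_\theta=P_TU(e^{\theta W}-I)U^TP_{T^c}.$$

The matrix $e^{\theta W}-I$ is a combination of $xx^T$, $xy^T$, $yx^T$ and $yy^T$. The hypothesis on $x$ and $y$ thus gives $X_\theta-X_0\in\mathcal N_T$. So $\dot X$ and $\ddot X$ lie in $\mathcal N_T$. Since $\|U\|_{\rm op}\le1$, both have Frobenius norm at most $\sqrt{2(\alpha+\beta)}$. By (2),

$$\frac{d^2}{d\theta^2}f(X_\theta)\le2\zeta\Big(2(\alpha+\beta)+\sqrt{2(\alpha+\beta)}\Big)\le7\zeta\sqrt{\alpha+\beta}.\tag{12}$$

Combining (10), (11) and (12) proves the lemma. ∎

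### B.3 Propagating a null direction to the root

**Lemma 9.** *Suppose the $\zeta$-width is at most $w$ and $\gamma\le\lambda/(2h^2)$. Then every $(\tau,\gamma)$-SOSP $U$ has a unit vector $x$ with*

$$\|Ux\|\le\frac{\sqrt2\,h^2}\lambda\big(\tau+7\zeta\sqrt n\big).$$

*Proof.* Use the hierarchy from Lemma 7. Give the root level $h$, and give the children of a level-$\ell$ set level $\ell-1$. For each set $T$, let $\hat Z_T$ be the direct sum of its two subspaces, so that $\dim\hat Z_T\le2w$.

For $T$ at level $\ell$, choose a unit vector $x_T\in\mathbb R^{G_\ell}$ as follows.

- If $T$ is a leaf, require $Ux_T\perp\hat Z_T$ and $P_TUx_T=0$.
- If $T$ has children $T_1,T_2$, require $Ux_T\perp\hat Z_T+\hat Z_{T_1}+\hat Z_{T_2}$.

Either case imposes at most $6w$ homogeneous linear conditions on a space of dimension $6w+1$, so $x_T$ exists.

Put $\alpha_T=\|P_TUx_T\|^2$, and let $M_\ell$ be the sum of $\alpha_T$ over level $\ell$. Leaves contribute zero, and in particular $M_1=0$. If $T$ has parent $T'$, put $\beta_T=\|P_TUx_{T'}\|^2$. Children partition their parent, so the sum of $\beta_T$ over level $\ell$ equals $M_{\ell+1}$.

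Apply Lemma 8 to each $T$ at level $\ell<h$, with $x=x_T$ and $y=x_{T'}$, and sum the inequalities. The sets at one level are disjoint, so there are at most $n$ of them and $\sum_T\|P_T\,{\rm grad}\,F\|_F^2\le\tau^2$. With $\tau'=\tau+7\zeta\sqrt n$ and $M=\max_\ell M_\ell$, the Cauchy–Schwarz inequality gives

$$\frac{2\lambda}h(M_{\ell+1}-M_\ell)\le2\gamma M+\tau'\sqrt{2M}.$$

Summing from level $1$ up to a level attaining $M$ yields

$$\frac{2\lambda}hM\le2h\gamma M+h\tau'\sqrt{2M}.$$

Since $2h\gamma\le\lambda/h$, we obtain $\sqrt M\le\sqrt2\,h^2\tau'/\lambda$. Finally, $\|Ux_{[n]}\|^2=M_h\le M$. ∎

### B.4 From a small singular value to optimality

The next lemma is a quantitative form of the rank-deficiency certificate of [7, 13]. Similar forms appear in [20, 8].

**Lemma 10.** *Let $\lambda\le1$, $U\in\mathcal M$ and $S=S(U)$.*

1. *We have $f(UU^T)-f_\star\le-\lambda_{\min}(S)$.*
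2. *If ${\rm Hess}\,F(U)\succeq-\gamma I$ and $\|Ux\|=s$ for a unit vector $x$, then $\lambda_{\min}(S)\ge-\lambda-\gamma/2-17q^{3/2}s^2$.*

*Proof.* Let $X=UU^T$, and let $X_\star$ solve (1). The definition of the multipliers gives $\langle S,X\rangle=-{\rm Tr}(UDU^T)\le0$. By convexity and the feasibility of both matrices,

$$f(X)-f_\star\le\langle\nabla f(X),X-X_\star\rangle=\langle S,X-X_\star\rangle\le-\lambda_{\min}(S).$$

For part 2, note that $|\eta_a|\le2/\sqrt{c_a}$, so $\|S\|_{\rm op}\le3\sqrt q$. Fix a unit vector $v\in\mathbb R^n$. The projection of $vx^T$ onto the tangent space is

$$V=vx^T-\Lambda U,\qquad\Lambda=\sum_a\frac{v^TE_aUx}{c_a}E_a.$$

We have $\|V\|_F\le1$ and $\|\Lambda\|_{\rm op}\le qs$, and

$$\|\Lambda U\|_F^2=\sum_a\frac{(v^TE_aUx)^2}{c_a}\le qs^2.$$

It follows that

$$\|VV^T-vv^T\|_*\le2\|\Lambda Ux\|+\|\Lambda U\|_F^2\le3qs^2,\qquad\|UV^T+VU^T\|_F\le4\sqrt q\,s.$$

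Substituting into (5) gives

$$-\gamma\le16qs^2+2v^TSv+18q^{3/2}s^2+2\lambda.$$

Since $q\ge1$, the claim follows. ∎

### B.5 Proof of Theorem 2

By assumption, $\tau+7\zeta\sqrt n\le2\tau$. Lemma 9 and (6) provide a unit vector $x$ for which $s=\|Ux\|$ satisfies

$$s^2\le\frac{8h^4\tau^2}{\lambda^2}=\frac{2\lambda}{49\,q^{3/2}}.$$

Part 2 of Lemma 10 gives $\lambda_{\min}(S)\ge-(1+\frac14+\frac{34}{49})\lambda\ge-2\lambda$. Part 1 completes the proof. ∎

## C Width bounds: Proofs of Proposition 3 and Theorem 4

### C.1 Proof of Proposition 3

For part 1, take a rooted tree decomposition with bags of size at most $t+1$. For each vertex $i$, attach a new leaf with bag $\{i\}$ to some bag containing $i$. Duplicate bags to make the tree binary.

For a node $\nu$ with bag $K_\nu$, let $T_\nu$ be the set of vertices whose new leaves lie in the subtree of $\nu$. After empty and repeated sets are discarded, the sets $T_\nu$ form a complete hierarchy.

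Suppose $ij$ is an edge with $i\in T_\nu$ and $j\notin T_\nu$. Some bag contains both endpoints. If that bag is in the subtree of $\nu$, then $j$ occurs both inside and outside the subtree, so $j\in K_\nu$. Otherwise $i\in K_\nu$ for the same reason. Thus $K_\nu$ covers all edges across the cut. Take

$$Z=\mathbb R^{K_\nu\cap T_\nu}+P_{T_\nu}{\rm col}(B),\qquad Z'=\mathbb R^{K_\nu\setminus T_\nu}.$$

Every $\Delta\in\mathcal N_{T_\nu}$ vanishes on the diagonal and on all edges, and satisfies $B^T\Delta B=0$. So $f$ is constant along $\Delta$.

For part 2, let $Z$ be the column space of $C_{T,T^c}$ and let $Z'=\{0\}$. ∎

### C.2 Proof of Theorem 4

Let $\mathcal T$ be the span of the symmetric Toeplitz and Hankel matrices, and let $\Pi$ be the orthogonal projection onto $\mathcal T$. Let $J$ be the adjacency matrix of the path on $[n]$. For $A\in\mathcal T$ and $1<i,j<n$, the commutator $K=JA-AJ$ satisfies

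$$K_{ij}=A_{i-1,j}+A_{i+1,j}-A_{i,j-1}-A_{i,j+1}=0.$$

Thus $u^TKv=0$ whenever $u$ and $v$ are both orthogonal to $e_1$ and $e_n$.

From now on we work in the eigenbasis of $J$. Let $g,g'$ be the coordinate vectors of $e_1,e_n$ in this basis. The eigenvalues $\mu_i=2\cos\frac{i\pi}{n+1}$ satisfy

$$\mu_i-\mu_{i+1}\ge4\sin^2\frac\pi{2(n+1)}\ge\frac4{(n+1)^2},$$

and $K_{ij}=(\mu_i-\mu_j)A_{ij}$. The prefixes of $[n]$ and the singletons form a complete hierarchy. Every singleton is a $(1,0)$-cut, so it suffices to treat a prefix $T=\{1,\dots,m\}$ with $m<n$.

*Separating the denominator.* Group the indices $i\in T$ by the dyadic interval $[\rho,2\rho)$ that contains $\mu_i-\mu_{m+1}$. There are $O(\log n)$ groups. Within one group, put $\nu=\mu_{m+1}+3\rho/2$. For $j\notin T$,

$$\frac1{\mu_i-\mu_j}=\sum_{l\ge0}\frac{(\nu-\mu_i)^l}{(\nu-\mu_j)^{l+1}}.$$

This geometric series has ratio at most $1/3$ in absolute value. Set $\delta=\zeta/\sqrt n$. Keeping $\lceil\log_3(1/\delta)\rceil$ terms gives relative error at most $\delta$.

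Collecting all groups gives $r=O(\log n\,\log(n/\zeta))$ pairs of vectors $\alpha_l\in\mathbb R^T$ and $\beta_l\in\mathbb R^{T^c}$, independent of $A$, such that

$$\tilde A_{ij}:=K_{ij}\sum_{l=1}^r\alpha_l(i)\beta_l(j)\quad\text{satisfies}\quad|\tilde A_{ij}-A_{ij}|\le\delta|A_{ij}|\qquad(i\in T,\ j\notin T).$$

*Choosing the subspaces.* Write $\circ$ for the entrywise product. Let $Z$ be spanned by all $\alpha_l\circ g$ and $\alpha_l\circ g'$. Let $Z'$ be spanned by all $\beta_l\circ g$ and $\beta_l\circ g'$. Their dimensions sum to at most $4r$.

If $u\in\mathbb R^T\ominus Z$ and $v\in\mathbb R^{T^c}\ominus Z'$, then $\alpha_l\circ u$ and $\beta_l\circ v$ are orthogonal to $g$ and $g'$. Therefore

$$u^T\tilde Av=\sum_l(\alpha_l\circ u)^TK(\beta_l\circ v)=0.$$

For $\Delta\in\mathcal N_T$, it follows that

$$|\langle A,\Delta\rangle|=2\big|\langle A_{T,T^c}-\tilde A,\ \Delta_{T,T^c}\rangle\big|\le\delta\|A\|_F\|\Delta\|_F.$$

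This holds for every $A\in\mathcal T$, so $\|\Pi\Delta\|_F\le\delta\|\Delta\|_F$.

Since $f=f\circ\Pi$ and $\|\nabla f\|_F\le\sqrt n$, the left sides of (2) are at most $\sqrt n\,\delta\|\Delta\|_F$ and $\delta^2\|\Delta\|_F^2$. Hence $T$ is a $(4r,\zeta)$-cut.

For the rank bound, take $\zeta=\tau/(7\sqrt n)$ with $\tau$ evaluated at $w=1$, where it is smallest. Then $\log(n/\zeta)=O(\log(n/\lambda))$, and (3) gives the claim. ∎

## D Running time: Proofs of Theorem 5 and Corollary 6

### D.1 Proof of Theorem 5

Let $U_\theta$ be a unit-speed geodesic in $\mathcal M$. Each block moves along a great circle with angular speed at most $\sqrt q$. So the first three derivatives of $U_\theta$ have Frobenius norms at most $1$, $\sqrt q$ and $q$. Those of $X_\theta=U_\theta U_\theta^T$ have nuclear norms at most $2$, $4\sqrt q$ and $8q$.

For $\varphi(\theta)=F(U_\theta)$, the chain rule and the normalization of $f$ give

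$$|\varphi''|\le4+4\sqrt q+4\lambda\sqrt q\le12\sqrt q,\qquad|\varphi'''|\le8+24\sqrt q+8q+8\lambda q\le48q.$$

By Taylor's theorem, a gradient step lowers $F$ by at least $\tau^2/(24\sqrt q)$. A curvature step of length $\theta=\gamma/(48q)$ lowers it by at least

$$\frac\gamma4\theta^2-8q\theta^3=\frac{\gamma^3}{12\,(48q)^2}.$$

Any two values of $F$ on $\mathcal M$ differ by at most $2+\lambda\le3$. Step 2 therefore reaches a $(\tau,\gamma)$-SOSP within

$$O\big(\sqrt q\,\tau^{-2}+q^2\gamma^{-3}\big)=O\big(q^2h^6\varepsilon^{-3}\big)$$

steps.

The tolerance $\tau$ is nondecreasing in $w$, so Theorem 2 applies as soon as $w\ge w_\star$. The test in step 3 then succeeds. Hence the outer loop runs $O(\log(2n))$ times and only uses values $w<2w_\star$. The bound on the number of columns follows from (3). The returned point is $\varepsilon$-optimal by part 1 of Lemma 10. ∎

### D.2 Proof of Corollary 6

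Put $\omega=\varepsilon^2/6$ and

$$f(X)=\tfrac13\Big(\omega\langle C,X\rangle+\tfrac12\|\mathcal A(X)-z\|^2\Big).$$

Because the SDP is feasible, $\|\mathcal A(X)-z\|\le\sqrt2$ on $\mathcal X$. So $f$ satisfies the normalization of Section 2. Run Algorithm 1 with accuracy $\omega\varepsilon/3$. Its output $X=UU^T$ satisfies

$$\omega\langle C,X\rangle+\tfrac12\|\mathcal A(X)-z\|^2\le\omega({\rm opt}+\varepsilon).$$

This gives $\langle C,X\rangle\le{\rm opt}+\varepsilon$. Since $|\langle C,X\rangle-{\rm opt}|\le2$, it also gives $\|\mathcal A(X)-z\|^2\le2\omega(2+\varepsilon)\le\varepsilon^2$. The rank and time bounds follow from Theorem 5, Proposition 3 and Theorem 4. ∎
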